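# Quadratic Error Accumulation Is Unavoidable in Polynomial-Time Approximation of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov decision processes (MDPs) with a high-dimensional exogenous state and a finite endogenous state are usually solved by fitting a linear value function approximation. Joint formulations, most recently the weakly time-coupled approximation (WTCA) of Soheili, Nadarajah, and Yang, aim to avoid the error accumulation of backward regression. We determine how far this aim can be achieved in polynomial time. Suppose the basis functions represent the optimal value function within $\eta$ at each of $T$ stages. Some greedy policy then loses at most $2T\eta$, and polynomially many simulator calls suffice to nearly match it. A weakly time-coupled convex program yields a policy whose loss scales as $T^2\eta$. We prove that, unless learning with errors has a subexponential algorithm, no polynomial-time method can lower this exponent from 2. The result allows arbitrary policies, nested simulation, reoptimization, and guarantees that carry any polynomial factor in the numbers of endogenous states and basis functions. The second factor of the horizon is therefore a computational cost, and stronger temporal coupling cannot remove it.

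## 1. Introduction

In option exercise, commodity storage, and plant switching, a decision maker controls a finite endogenous state while prices evolve exogenously. Because the exogenous state is high dimensional, the value function is approximated by a combination of basis functions. Least squares Monte Carlo (LSM; Longstaff and Schwartz 2001) fits the weights one stage at a time. Approximate linear programming (ALP; de Farias and Van Roy 2003) and pathwise optimization (PO; Desai et al. 2012) fit them jointly.

Soheili et al. (2026) motivate joint fitting by the tendency of LSM to accumulate error. Their WTCA links only adjacent stages and gives an upper bound on the optimal value. Their theory concerns this bound, while their evidence on policies is numerical. This leaves a basic question. How much error must an efficiently computed *policy* accumulate, and does weak coupling give anything up?

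The usual guarantees in approximate dynamic programming multiply the approximation error by two factors of the horizon. One arises because errors add up across stages in the fitted value function. The other arises because the policy consults this function at every stage. Our main finding is that the second factor can be removed with polynomially many samples but not in polynomial time.

The contributions are as follows.

- **A computational barrier.** Under a standard lattice assumption, every polynomial-time method loses $T^{1-\theta}$ on some instances whose basis functions are accurate to $T^{\theta-1}$, for any fixed $\theta>0$ (Theorem 1). These instances have at most $T^\theta$ endogenous states and basis functions, and some greedy policy loses only $2T^\theta$.

- **The optimal horizon exponent.** Standard arguments give exponent 2 for a weakly time-coupled program and exponent 1 for exhaustive search (Propositions 1 and 2). Theorem 1 shows that 2 is the best exponent attainable in polynomial time, however strongly the stages are coupled (Corollary 1).

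- **An interactive proof with a linear value function.** The hard instances embed an encrypted proof system in an MDP. A toll and a lottery make the optimal value of every claim, true or false, exactly linear in the basis functions. This exactness allows the horizon to be much larger than all other problem dimensions.

Our work relates to three streams of research.

The first studies error propagation. The quadratic factor for approximate value and policy iteration is classical (Bertsekas and Tsitsiklis 1996). Scherrer and Lesner (2012) remove one factor when every iteration has small error, which requires more than approximating the optimal value function. Linear dependence also holds at certain fixed points of state aggregation (Van Roy 2006) and at minimizers of Bellman residuals (Petrik and Zilberstein 2011, Xie and Jiang 2020). These results do not supply polynomial-time algorithms in our setting, and Petrik and Zilberstein prove their own formulation NP-hard. We exclude all formulations, including those that tune ALP's state-relevance weights (e.g., Li et al. 2026).

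The second proves lower bounds for reinforcement learning. Du et al. (2020), Weisz et al. (2021), and Kane et al. (2022) let the controller steer among exponentially many states. In the latter two papers, even exact linear representation is intractable. In our setting all endogenous states can be listed, and exact representation is easy. Golowich et al. (2024) use cryptography to make exploration hard, whereas our planner has a simulator. The closest result in spirit is that of Rohatgi et al. (2025), who show that error amplification in misspecified imitation learning is statistically avoidable but computationally necessary. They exclude a subpolynomial factor in the horizon. We obtain the exact polynomial exponent for planning.

The third stream supplies our tools. We use the random challenges of the sum-check protocol (Lund et al. 1992), aggregation of claims along curves (Arora et al. 1998, Goldwasser et al. 2015), recursive use of secret sharing (Shamir 1979), and encryption by noisy linear equations (Regev 2009). Klivans and Sherstov (2009) earlier derived hardness of learning from lattice cryptography.

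Section 2 defines the model. Section 3 states the results, and §4 constructs the hard instances. Section 5 concludes. Proofs appear in the Electronic Companion.

## 2. Finite-Horizon Markov Decision Processes

The stages are $t=0,\ldots,T-1$. The exogenous state $w_t$ is a Markov process unaffected by decisions. The endogenous state $x_t$ lies in a set $\mathcal X_t$ of size at most $m$, and $x_0$ is given. An action selects the next endogenous state $x'$ from a nonempty set $\mathcal A_t(x_t,w_t)\subseteq\mathcal X_{t+1}$ and earns $r_t(x_t,x',w_t)\in[-1,1]$. With $V_T^*=0$,

$$
V_t^*(x,w)=\max_{x'\in\mathcal A_t(x,w)}\big\{r_t(x,x',w)+\mathbb E[V_{t+1}^*(x',w_{t+1})\mid w_t=w]\big\}.
$$

The optimal value is $J^*=\mathbb E[V_0^*(x_0,w_0)]$. The *loss* of a policy is $J^*$ minus its expected total reward. Section EC.4 treats discounting and action sets that do not depend on $w_t$.

We are given basis functions $\phi_t(x,w)\in\mathbb R^B$ with $\|\phi_t\|_2\le1$, and a radius $R\ge1$. Let $\Omega=\{\beta:\|\beta_t\|_2\le R\text{ for all }t\}$. Set $\hat V_{t,\beta}=\phi_t^\top\beta_t$ and $\hat V_{T,\beta}=0$. The *approximation error* is

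$$
\eta=\min_{\beta\in\Omega}\ \max_{t,\;x\in\mathcal X_t}\ \operatorname*{ess\,sup}_{w_t}\big|V_t^*(x,w_t)-\hat V_{t,\beta}(x,w_t)\big|.
$$

**Definition 1 (Planner).** A planner is a randomized algorithm that observes the actual exogenous states as they arrive and chooses the actions. At any time it may evaluate $\mathcal A_t$, $r_t$, and $\phi_t$. It may also call a simulator to draw $w_0$, or to draw $w_{t+1}$ given any $w_t$ of its choice. It is *polynomial-time* if, given a tolerance $\epsilon$, its total running time is polynomial in $T,m,B,R,1/\epsilon$, and the encoding length of states.

A planner need not fit weights or act greedily. The definition covers polynomial-time implementations of LSM, ALP, PO, WTCA, rollouts, and tree search, and any combination of them.

## 3. Error Accumulation in Bounds and Policies

We record what weak coupling achieves in §3.1 and what unrestricted computation achieves in §3.2. Both use standard arguments. The main result, in §3.3, shows that the gap between them is inherent.

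### 3.1. Weakly Time-Coupled Approximations

Following Soheili et al. (2026), define

$$
\Delta_t(\beta;w)=\max_{x,\;x'\in\mathcal A_t(x,w)}\big\{r_t(x,x',w)+\mathbb E[\hat V_{t+1,\beta}(x',w_{t+1})\mid w_t=w]-\hat V_{t,\beta}(x,w)\big\}.
$$

WTCA minimizes $F(\beta)=\mathbb E[\hat V_{0,\beta}(x_0,w_0)+\sum_t\Delta_t(\beta;w_t)]$. To control a policy, we sum this objective over starting stages and average it over starting endogenous states:

$$
G(\beta)=\sum_{t=0}^{T-1}\mathbb E\Big[\frac1{|\mathcal X_t|}\sum_{x\in\mathcal X_t}\hat V_{t,\beta}(x,w_t)+(t+1)\Delta_t(\beta;w_t)\Big].
$$

This is the analogue of uniform state-relevance weights in de Farias and Van Roy (2003). The function $G$ is convex, and each term involves only $\beta_t$ and $\beta_{t+1}$.

**Proposition 1.** *(a) The WTCA bound satisfies $J^*\le\min_\Omega F\le J^*+2T\eta$. (b) Minimizing $G$ by stochastic subgradient descent and acting greedily gives a polynomial-time planner with loss at most $mT(T+1)\eta+\epsilon$.*

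### 3.2. Policies Under Unrestricted Computation

**Proposition 2.** *There is a planner with loss at most $2T\eta+\epsilon$ whose number of simulator calls is polynomial in $T,m,B,R$, and $1/\epsilon$.*

This planner evaluates exponentially many greedy policies on common sample paths. Any obstacle to linear accumulation must therefore be computational.

### 3.3. The Computational Barrier

We use learning with errors (LWE; Regev 2009). Let $\kappa=\ell^2$, let $q$ be the least prime above $\kappa^7$, and let $\mathbb F=\mathbb F_q$. For a uniform secret $S\in\mathbb F^{\ell\times\ell}$, an *LWE sample* is $(A,\langle A,S\rangle+\nu)$. Here $A\in\mathbb F^{\ell\times\ell}$ is uniform, the inner product is entrywise, and $\nu$ is a discrete Gaussian of width $\kappa$ conditioned on $|\nu|\le\kappa^2$. A *uniform sample* has an independent uniform second component.

**Assumption 1.** *No randomized algorithm with running time $2^{O(\sqrt\kappa\log\kappa)}$ accepts a stream of LWE samples with probability at least $1/2$, and a stream of uniform samples with probability at most $1/4$, for all large $\ell$.*

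The fastest known algorithms for these parameters take time $2^{\Omega(\kappa)}$. The conditioning on $\nu$ removes mass $e^{-\Omega(\kappa^2)}$ and is immaterial at these running times.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $\theta\in(0,1)$ and any polynomial-time planner, run with $1/\epsilon$ polynomial in $T$. There are instances with arbitrarily large $T$ such that*

$$
m,B,R\le T^\theta,\qquad \eta\le T^{\theta-1},\qquad\text{and the planner's loss is at least }T^{1-\theta}.
$$

No policy loses more than $2T$, so this loss is nearly the largest possible. On the same instances, the WTCA bound is within $2T^\theta$ of $J^*$.

**Corollary 1.** *Under Assumption 1, for any constants $C$ and $a<2$, no polynomial-time planner has loss at most $(mBR)^C\,T^a\eta+\epsilon$ on all instances.*

The following table summarizes the dependence on the horizon, omitting polynomial factors in $m,B,R$ and the tolerance $\epsilon$.

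| Task | Error |
|---|---|
| Upper bound from WTCA | $T\eta$ |
| Policy from polynomially many simulator calls | $T\eta$ |
| Policy in polynomial time | $T^2\eta$, and the exponent is optimal |

Every policy's state distribution has density at most $m$ relative to the law of $w_t$ paired with a uniform endogenous state. Corollary 1 therefore also excludes guarantees that depend polynomially on this concentrability coefficient.

## 4. Construction of the Hard Instances

The decision maker pays a fee in every round until it obtains a permanent ticket. To obtain one, it must pass a sequence of tests whose answers are published in encrypted form. The correct basis function weights reveal how to decrypt them. The difficulty is to keep the value function linear without making those weights learnable.

Throughout, $\ell$ is large, $\mathbb F^*=\mathbb F\setminus\{0\}$, and $\delta=13\ell/(q-1)$.

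### 4.1. Building Blocks

**Tickets and claims.** A *point* is $p=(u,u')\in\mathbb F^\ell\times\mathbb F^\ell$. For a matrix $M$, write $Q_M(p)=u^\top Mu'$. A *ticket* is a pair $(p,v)$ with $v\in\mathbb F$. It is *valid* if $v=Q_S(p)$.

A *curve* $\Gamma(\tau)$ is a point-valued polynomial of degree less than $6\ell$. A *claim* on $\Gamma$ is a scalar polynomial $y$ of degree less than $12\ell$. It is *true* if $y=Q_S\circ\Gamma$, and *false* otherwise. Let $\alpha(y)$ be the fraction of $\tau\in\mathbb F^*$ for which $(\Gamma(\tau),y(\tau))$ is valid. A false claim has fewer than $12\ell$ such $\tau$.

A *surface* $\Sigma(\tau,\xi)$ is a point-valued polynomial of degree less than $6\ell$ in $\tau$ and at most 3 in $\xi$. A claim $Y$ on $\Sigma$ has degree less than $12\ell$ in $\tau$ and at most 6 in $\xi$. It is true if $Y=Q_S\circ\Sigma$. A nonzero polynomial of total degree $d$ vanishes on at most a fraction $d/(q-1)$ of $(\mathbb F^*)^2$, by the Schwartz–Zippel lemma. Hence, for uniform $\xi\in\mathbb F^*$,

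$$
\mathbb E\big[\alpha(Y(\cdot,\xi))\big]\le\delta\quad\text{whenever }Y\text{ is false}.\tag{1}
$$

**Trees.** A *line* is a polynomial of degree at most one. The nodes of a *tree* are the sequences $\rho$ over $\mathbb F^*$ of length at most $\kappa$. Given a root label, each internal node receives an independent uniform slope, and we set

$$
g_\rho(\xi)=\operatorname{label}(\rho)+\xi\cdot\operatorname{slope}(\rho),\qquad \operatorname{label}(\rho,\xi)=g_\rho(\xi).
$$

A *scalar tree* has labels in $\mathbb F$ and a uniform root label. The *matrix tree* has labels in $\mathbb F^{\ell\times\ell}$ and root label $S$.

**Ciphertexts.** Since $\lfloor q/(2\kappa^2+1)\rfloor^3\ge q^2$, each scalar line $g$ can be encoded by three multiples $c_1(g),c_2(g),c_3(g)$ of $2\kappa^2+1$ so that rounding corrects errors of size at most $\kappa^2$. A *ciphertext* of $g$ uses three fresh LWE samples:

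$$
e=\big(A_i,\ \langle A_i,S\rangle+\nu_i+c_i(g)\big)_{i=1,2,3}.
$$

Each $\langle A_i,S\rangle$ is the sum of $Q_S$ over $\ell$ points, namely the pairs formed by a unit vector and the corresponding row of $A_i$. List these points as $P_e(1),\ldots,P_e(3\ell)$.

For a claim $y$, define the line $\operatorname{dec}(e,y)$ as follows. Use $y(\tau)$ in place of $Q_S(P_e(\tau))$ to form the three inner products, subtract them from the ciphertext, and decode. Return the zero line if decoding fails. If all $3\ell$ values are correct, the result is $g$.

**Extensions.** List the $12\ell$ elements of $\{3\ell+1,\ldots,6\ell\}\times\{1,\ldots,4\}$ as $z_1,\ldots,z_{12\ell}$. Interpolation on the grid $\{1,\ldots,6\ell\}\times\{1,\ldots,4\}$ gives a unique surface $\Sigma=\Sigma[\Gamma,e]$ with

$$
\Sigma(\tau,\cdot)\equiv P_e(\tau)\quad(1\le\tau\le3\ell),\qquad \Sigma(z_k)=\Gamma(k)\quad(1\le k\le12\ell).
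$$

A claim $Y$ on $\Sigma$ *extends* a claim $y$ on $\Gamma$ if $Y(z_k)=y(k)$ for all $k$, and $Y(\tau,\cdot)$ is constant for $1\le\tau\le3\ell$. These constants define $\operatorname{dec}(e,Y)$. The true claim on $\Sigma$ extends the true claim on $\Gamma$. Every extension of a false claim is false, because $12\ell$ values determine $y$.

### 4.2. The Decision Process

There are $n$ *rounds*. Each round consists of $\kappa$ *games*, and each game has *steps* $j=0,\ldots,\kappa$. A round thus has $L=\kappa(\kappa+1)$ stages, and $T=nL$. An instance is specified by $S$, one matrix tree, and an independent scalar tree for each game.

**Exogenous process.** Each stage reveals a uniform *challenge* in $\mathbb F^*$ and an independent coin that is *good* with probability $1-\delta$. Write $\xi_j$ for the challenge at step $j$, and let $\rho_j=(\xi_1,\ldots,\xi_j)$.

Step $j<\kappa$ also reveals a ciphertext $e_j$ of the line $g_{\rho_j}$ in the game's scalar tree. Step $\kappa$ reveals the labels of the leaf $\rho_\kappa$ in that tree and in the matrix tree. The exogenous state records everything revealed in the current and preceding games.

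The decision maker is either an *applicant* or a *holder*. It starts as an idle applicant.

**Holders.** A holder keeps its ticket $(p,v)$ forever. At step 0 of each game it chooses a line $\hat g_0$ with $\hat g_0(0)=v$. At steps $1\le j<\kappa$ it chooses a line $\hat g_j$ with $\hat g_j(0)=\hat g_{j-1}(\xi_j)$. At step $\kappa$, with $M$ the revealed matrix, it earns the dividend

$$
\frac1{n\kappa}\cdot\frac{\mathbf 1\{\hat g_{\kappa-1}(\xi_\kappa)=Q_M(p)\}-\pi_0}{1-\pi_0},\qquad \pi_0=1-\Big(1-\frac1{q-1}\Big)^{\kappa}\le\frac12.
$$

**Applicants.** For a stage $t$ in round $i\in\{1,\ldots,n\}$, define

$$
b_t=(1-i/n)(1-\delta)^{iL-t},\qquad b_t^+=b_t/(1-\delta).
$$

At the start of a stage, the applicant's endogenous state, the new challenge $\xi$, and the new coin determine its *position*:

| Endogenous state | Position |
|---|---|
| Idle | Idle |
| Waiting ticket | That ticket if the coin is good, otherwise idle |
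| Lottery $(y,Z)$ on $\Gamma$ | Ticket $(\Gamma(\xi),y(\xi))$ if $\xi\in Z$ and the coin is good, otherwise idle |
| Claim $Y$ on $\Sigma$ | Claim $Y(\cdot,\xi)$ on the curve $\Sigma(\cdot,\xi)$ |

Two conversions then apply, in order.

1. At the first stage of a round, an applicant whose position is a ticket becomes its holder. An idle applicant instead pays the *fee* $b_t$, remains an applicant, and receives the valid ticket $(0,0)$.
2. At step 0 of every game, an applicant's ticket $(p,v)$ becomes the constant claim $v$ on the constant curve $p$.

The applicant then moves. If idle, it stays idle. If its position is a ticket, the ticket waits. If its position is a claim $y$ on $\Gamma$ at step $j$, it chooses one of the following moves.

- *Lottery.* Move to $(y,Z)$ for any $Z\subseteq\mathbb F^*$ with $|Z|\le13\ell$. At step $\kappa$, the choice $Z=\mathbb F^*$ is also allowed if $\operatorname{dec}(e_{\kappa-1},y)(\xi_\kappa)$ equals the revealed scalar label. We call this condition the *leaf check*.
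- *Extension.* If $j<\kappa$, pay the *toll* $\delta b_t^+$ and move to a claim $Y$ on $\Sigma[\Gamma,e_j]$ that extends $y$. When $j\ge1$, the claim must satisfy

$$
\operatorname{dec}(e_j,Y)(0)=\operatorname{dec}(e_{j-1},y)(\xi_j).\tag{2}
$$

Fees, tolls, and dividends are the only payments. All curves and surfaces in a game are determined by its initial point $p$ and the exogenous state, so the endogenous state stores only $p$ in their place. A holder stores its ticket and latest line. The set $\mathcal X_t$ contains the types of state that can be chosen at stage $t-1$.

The largest family is that of surface claims, which need $2\ell+84\ell$ field elements. Hence $m\le q^{87\ell}$, regardless of $n$. Rewards and feasible sets can be computed from the state without knowing $S$ or the trees.

### 4.3. Approximation Error and Hardness

**Proposition 3.** *There are basis functions, computable without $S$ or the trees, with $B=q^{2\ell+1}$ and $R=q^\ell$, for which every instance has $\eta\le1/(n\kappa)$. Moreover, $J^*=0$.*

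The proof shows that a claim $y$ is worth exactly $b_t\,\alpha(y)$. The toll cancels any gain that a false claim could obtain from a lucky challenge. The lottery lets a false claim collect the value of its few valid tickets. Checks (2) and the leaf check therefore constrain the planner without affecting the optimal value.

**Proposition 4.** *Let $n=2^{O(\ell\log\ell)}$. Suppose a planner with running time $2^{O(\ell\log\ell)}$ becomes a holder with probability at least $1/2$ on every instance, for all large $\ell$. Then Assumption 1 fails.*

A planner that never becomes a holder pays fees of order $n$, while $\eta$ is less than $1/n$. These two facts produce the two factors of the horizon.

## 5. Conclusion

Joint optimization of basis function weights yields upper bounds whose error grows linearly with the horizon. For policies, polynomial-time methods must accept quadratic growth under Assumption 1, even with a simulator and an enumerable endogenous state. A weakly time-coupled convex program already attains this exponent.

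The theorem is a worst-case statement about methods that use the simulator as a black box. It allows $m$ and $B$ to grow as an arbitrarily small power of $T$. It does not settle the case of a fixed number of endogenous states, such as the three operating modes of an ethanol plant.

# Electronic Companion

Section EC.1 proves Propositions 1 and 2. Sections EC.2 and EC.3 prove Propositions 3 and 4. Section EC.4 proves Theorem 1 and Corollary 1.

## EC.1. Guarantees for Bounds and Greedy Policies

Estimate $\mathbb E[\hat V_{t+1,\beta}(x',w_{t+1})\mid w_t]$ for all $x'$ using $N$ common simulator draws. Each estimate has mean absolute error at most $R/\sqrt N$. The largest error therefore has mean at most $\zeta=mR/\sqrt N$. Let $\pi^\beta$ act greedily with these estimates.

**Lemma EC.1.** *Suppose $f_T=0$, $f_t\ge V_t^*$, and $f_t-\hat V_{t,\beta}$ does not depend on $x$. Then $\pi^\beta$ has loss at most*

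$$
\sum_{t=1}^{T-1}\mathbb E\max_x\,(f_t-V_t^*)(x,w_t)+2T\zeta.
$$

*Proof.* At the current state, let $H^*(x')$ and $H^f(x')$ be the reward plus the conditional expectation of $V_{t+1}^*$ and $f_{t+1}$, respectively. Adding a function of the exogenous state does not change the greedy choice. So the chosen $x_{t+1}$ maximizes $H^f$ up to twice the largest estimation error. Since $H^*\le H^f$, the quantity $\max H^*-H^*(x_{t+1})$ is at most $(H^f-H^*)(x_{t+1})$ plus twice that error. The loss is the expected sum of these quantities over $t$. ∎

*Proof of Proposition 1.* Define

$$
U_t^\beta(x,w)=\hat V_{t,\beta}(x,w)+\mathbb E\Big[\sum_{s\ge t}\Delta_s(\beta;w_s)\,\Big|\,w_t=w\Big].
$$

By the definition of $\Delta_t$, we have $U_t^\beta\ge r_t+\mathbb E[U_{t+1}^\beta\mid w_t]$ for every feasible action. Backward induction gives $U_t^\beta\ge V_t^*$.

Let $\beta^\circ$ attain $\eta$. Then $\Delta_s(\beta^\circ;\cdot)\le2\eta$ for all $s$, and $\Delta_{T-1}(\beta^\circ;\cdot)\le\eta$. Hence $U_t^{\beta^\circ}-V_t^*\le2(T-t)\eta$. Part (a) follows because $F(\beta)=\mathbb E[U_0^\beta(x_0,w_0)]$.

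For part (b), note that $G(\beta)=\sum_t\mathbb E[|\mathcal X_t|^{-1}\sum_xU_t^\beta(x,w_t)]$. Let $G^*$ be the same expression with $V_t^*$ in place of $U_t^\beta$. Then $G(\beta^\circ)-G^*\le T(T+1)\eta$. Since $U_t^\beta-V_t^*$ is nonnegative, Lemma EC.1 bounds the loss of $\pi^\beta$ by $m(G(\beta)-G^*)+2T\zeta$.

Using the $N$-sample estimates inside each $\Delta_t$ gives a convex objective within $T^2\zeta$ of $G$ on $\Omega$. Its stochastic subgradients have norm at most $2T$ in each of the $T$ blocks. We use the following standard bound (Nemirovski et al. 2009). On a convex set within distance $D$ of the starting point, with stochastic subgradients of norm at most $M$, the average of $K$ projected iterates has expected optimality gap at most $DM/\sqrt K$. Here $DM=2RT^2$, so the loss is at most

$$
mT(T+1)\eta+2mT^2\big(\zeta+R/\sqrt K\big)+2T\zeta.
$$

Polynomial values of $N$ and $K$ make the last two terms sum to at most $\epsilon$. ∎

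*Proof of Proposition 2.* Let $\epsilon'=\epsilon/(8T)$, and choose $N$ so that $\zeta\le\epsilon'$. Take a subset $\mathcal N\subset\Omega$ that is an $\epsilon'$-net in each block, with $|\mathcal N|\le(1+2R/\epsilon')^{BT}$. Some $\beta\in\mathcal N$ has error at most $\eta+\epsilon'$. Lemma EC.1, with $f_t=\hat V_{t,\beta}+\eta+\epsilon'$ for $t<T$, shows that its policy loses at most $2T\eta+\epsilon/2$.

Draw $K$ exogenous paths, with $N$ additional successors at each stage. Evaluate every $\pi^\beta$, $\beta\in\mathcal N$, on these same draws, and select the best. Returns lie in $[-T,T]$. By Hoeffding's maximal inequality, the largest evaluation error has mean at most $T\sqrt{2\ln(2|\mathcal N|)/K}$. A polynomial $K$ makes this at most $\epsilon/4$, so selection adds at most $\epsilon/2$ to the loss. ∎

## EC.2. The Value Function of the Hard Instances

*Proof of Proposition 3.* Fix an instance and consider exogenous states that occur with positive probability. The optimal policy knows $S$ and the trees.

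*Holders.* A holder's choices in one game do not affect later games. Applying the linear map $M\mapsto Q_M(p)$ to the matrix tree gives a scalar labeling with root $Q_S(p)$. A valid holder can follow its lines and earn the maximum dividend $1/(n\kappa)$ in every game.

Suppose instead that the holder's current value differs from the label of the current node. Every feasible line then meets that node's line at no more than one challenge, and some feasible line meets it at exactly one. After a meeting, the holder can remain correct. The maximum probability of ending correct from an invalid ticket is thus exactly $\pi_0$, and the optimal expected dividend is zero.

It follows that a ticket held from the start of round $i+1$ is worth exactly $1-i/n$ if valid, and 0 otherwise. During game $k\in\{1,\ldots,n\kappa\}$, the current dividend has magnitude at most $1/(n\kappa)$. So every holder state satisfies

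$$
\Big|V_t^*-\Big(1-\frac{k}{n\kappa}\Big)\mathbf 1\{\text{ticket valid}\}\Big|\le\frac1{n\kappa}.\tag{EC.1}
$$

*Applicants.* We show by backward induction that the positions of an applicant have values

$$
\text{idle: }0,\qquad\text{ticket: }b_t\,\mathbf 1\{\text{valid}\},\qquad\text{claim }y\text{: }b_t\,\alpha(y).\tag{EC.2}
$$

A ticket position at the first stage of a round is counted as a holder.

At stage $t+1$, a valid ticket is worth $b_t^+$, while an invalid ticket and the idle position are worth zero. Within a round this follows from the induction hypothesis, since $b_t^+=b_{t+1}$. At the last stage of round $i$ we have $b_t^+=1-i/n$, and the ticket values follow from the holder calculation. For $t=T-1$ all these values are zero, which starts the induction.

The moves at stage $t$ therefore have the following values.

- Staying idle is worth 0.
- Waiting with a ticket is worth $(1-\delta)b_t^+\mathbf 1\{\text{valid}\}=b_t\mathbf 1\{\text{valid}\}$.
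- A lottery $(y,Z)$ is worth $b_t\,|\{\tau\in Z:(\Gamma(\tau),y(\tau))\text{ valid}\}|/(q-1)$, which is at most $b_t\,\alpha(y)$.
- An extension $Y$ is worth $b_t^+\big(\mathbb E[\alpha(Y(\cdot,\xi))]-\delta\big)$, which is at most $b_t$.

If $y$ is false, every extension is false and has value at most zero by (1). The set of valid $\tau$ has fewer than $12\ell$ elements, so it is a feasible choice of $Z$. This lottery attains $b_t\,\alpha(y)$.

Now let $y$ be true. If $j\ge1$, its curve passes through $P_{e_{j-1}}(\tau)$ at each $\tau\le3\ell$, so $\operatorname{dec}(e_{j-1},y)=g_{\rho_{j-1}}$. For $j<\kappa$, the true extension decrypts to $g_{\rho_j}$. It satisfies (2) because $g_{\rho_j}(0)=g_{\rho_{j-1}}(\xi_j)$, and its value is $(1-\delta)b_t^+=b_t$. For $j=\kappa$, the leaf check passes and $Z=\mathbb F^*$ attains $b_t$.

It remains to check the conversions. Turning a ticket into a constant claim preserves (EC.2). An idle applicant at the start of a round pays $b_t$ and receives a true claim worth $b_t$, so its value is zero. This completes the induction and shows that $J^*=0$.

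*Basis functions.* Index coordinates by the $q^{2\ell+1}$ tickets. Define $\phi_t$ from the position as follows.

- For an idle applicant, $\phi_t=0$.
- For an applicant's ticket, $\phi_t$ is $b_t$ times its indicator vector.
- For a claim $y$ on $\Gamma$, $\phi_t$ is $b_t$ times the average indicator vector of $(\Gamma(\tau),y(\tau))$ over $\tau\in\mathbb F^*$.
- For a holder in game $k$, $\phi_t$ is $1-k/(n\kappa)$ times the indicator vector of its ticket.

These vectors have norm at most one and can be computed from the state alone. Let every $\beta_t$ be the indicator vector of the $q^{2\ell}$ valid tickets, so that $\|\beta_t\|_2=q^\ell$. By (EC.1) and (EC.2), $\eta\le1/(n\kappa)$. ∎

## EC.3. Reduction from Learning with Errors

**Lemma EC.2.** *Suppose an algorithm accesses a tree only by adaptively reading fewer than $2^\kappa$ leaf labels. The distribution of its transcript does not depend on the root label.*

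*Proof.* Call a labeling *consistent* if it arises from some choice of slopes. We first show that, for any set of fewer than $2^d$ leaves in a tree of depth $d$, some consistent scalar labeling has root 1 and vanishes on that set.

For $d=0$ the set is empty. For $d>0$, at most one child's subtree contains $2^{d-1}$ or more of the leaves. Since challenges are nonzero, we can choose the root slope to give that child label zero, and then label its whole subtree zero. For every other child, use the induction hypothesis and scale the labeling to match the child's label.

Multiply this labeling by any scalar or matrix and add it to the random tree. This shifts the root by that amount, translates the uniform slopes, and leaves the specified leaves unchanged. The joint law of these leaves is therefore the same for all root labels.

Finally, fix the algorithm's other randomness. The probability of a given transcript is the probability that a fixed set of fewer than $2^\kappa$ leaves takes prescribed values. It therefore does not depend on the root. ∎

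*Proof of Proposition 4.* We build a distinguisher from the planner. It samples the scalar trees, and a matrix tree with root **zero**, drawing each slope when first needed. It generates the actual exogenous path and answers all simulator calls. To produce a ciphertext of $g$, it takes three fresh samples from its input stream and adds $c_1(g),c_2(g),c_3(g)$ to their second components. Rewards, feasible sets, and basis functions require no secret information.

The distinguisher enforces the planner's time limit and accepts if the planner becomes a holder. Its running time is $2^{O(\ell\log\ell)}=2^{O(\sqrt\kappa\log\kappa)}$. In particular, for large $\ell$, it reveals fewer than $2^\kappa$ leaves of each tree.

*LWE samples.* Condition on the secret $S$. The simulation differs from a run on a random instance with secret $S$ only in the root of the matrix tree. That tree is accessed only through its leaves. By Lemma EC.2, the two runs have the same distribution. The distinguisher thus accepts with probability at least $1/2$.

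*Uniform samples.* The ciphertexts are now uniform and independent of the scalar trees, so these trees also affect the planner only through their leaves.

Fix a game, and condition on the planner's transcript up to and including the exogenous information revealed at step 0. Say that an applicant *survives* the game if its position at the start of the next game is a ticket. It can enter at most one lottery per game. A lottery with $|Z|\le13\ell$ succeeds with probability at most $\delta$, because the next actual challenge is drawn after $Z$ is chosen.

The only other way to survive is to make $\kappa$ extensions $Y_0,\ldots,Y_{\kappa-1}$ and pass the leaf check. Let $\hat g_j=\operatorname{dec}(e_j,Y_j)$. This line is fixed before $\xi_{j+1}$ is drawn, and $\operatorname{dec}(e_j,Y_j(\cdot,\xi_{j+1}))=\hat g_j$.

By Lemma EC.2, the root of this game's tree is uniform given the transcript when $Y_0$ is chosen. So $\hat g_0(0)$ equals the root with probability at most $1/q$.

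If $\hat g_j(0)\ne\operatorname{label}(\rho_j)$, then $\hat g_j$ and $g_{\rho_j}$ are distinct lines. They agree at the fresh challenge $\xi_{j+1}$ with probability at most $1/(q-1)$. If they disagree and $j+1<\kappa$, then (2) forces $\hat g_{j+1}(0)\ne\operatorname{label}(\rho_{j+1})$. If they disagree and $j+1=\kappa$, the leaf check fails. The conditional survival probability is therefore at most

$$
\delta+\frac1q+\frac{\kappa}{q-1}\le\frac12.
$$

Becoming a holder requires surviving all $\kappa$ games of some round, and survival of earlier games is determined by the transcript. The acceptance probability is thus at most $n2^{-\kappa}$. Since $n=2^{O(\ell\log\ell)}$ and $\kappa=\ell^2$, this tends to zero. Hence Assumption 1 fails. ∎

## EC.4. The Horizon Exponent

*Proof of Theorem 1.* Set $n=\lceil q^{87\ell/\theta}\rceil$, so that $T^\theta\ge q^{87\ell}$. By §4.2 and Proposition 3,

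$$
m,B,R\le T^\theta,\qquad\eta\le\frac1{n\kappa}=\frac{\kappa+1}{T}\le T^{\theta-1}.
$$

States have encoding length polynomial in $\ell$, and $T=2^{O(\ell\log\ell)}$. The planner therefore runs in time $2^{O(\ell\log\ell)}$. By Proposition 4 and Assumption 1, for infinitely many $\ell$ there is an instance on which it becomes a holder with probability less than $1/2$.

Total reward never exceeds 1, the sum of the largest possible dividends. For large $\ell$ we have $L\delta\le1/2$, so $(1-\delta)^L\ge1/2$. A planner that never becomes a holder earns no dividends and pays fees of at least

$$
\frac12\sum_{i=1}^n\Big(1-\frac in\Big)=\frac{n-1}4.
$$

Since $J^*=0$, the loss is at least $(n-1)/8-1$. For large $\ell$, this is at least $n/16=T/(16L)\ge T^{1-\theta}$. ∎

*Proof of Corollary 1.* We may assume $C\ge0$. Choose $\theta\in(0,1)$ with $(3C+2)\theta<2-a$, and take $\epsilon=1$. On the instances of Theorem 1, the claimed guarantee is at most $T^{(3C+1)\theta+a-1}+1$. This is less than $T^{1-\theta}$ for large $T$, a contradiction. ∎

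**Other modeling conventions.** To introduce discounting, take $\gamma=1-1/T$ and multiply the stage-$t$ rewards and weights by $\gamma^{-t}/3\le1$. This divides all losses by 3 and does not increase $\eta$. Corollary 1 therefore also holds with $1/(1-\gamma)$ in place of $T$.

To make action sets independent of $w_t$, allow every infeasible move with reward $-2T$. Since $|V_t^*|\le1$ in our instances, the value functions are unchanged. A run that uses such a move earns at most $1-2T$, so the proof applies after counting that run as a failure to become a holder. Dividing rewards and weights by $2T$ restores the normalization and scales the loss and the bound on $\eta$ equally. Corollary 1 then follows with $\epsilon=1/(2T)$.
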